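# Asymptotically optimal bandits for serially dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic bandits, in which a reward is the mean of the chosen arm plus noise, are a standard model for sequential experiments. We study the case where the arms share one noise process that is dependent over time. For independent noise, the Lai–Robbins theorem gives the smallest achievable regret. For general dependent noise, existing guarantees either grow with mixing coefficients or treat the noise as adversarial, and neither kind identifies the optimum. We determine the optimal coefficient of $\log T$, at all gaps outside a countable set, for every stationary ergodic noise process with finite-dimensional densities and a moment of order above two. One policy attains it for all these processes. The policy knows neither the noise law nor the horizon, and no mixing condition is imposed. Among processes with a given marginal, independent noise is the worst case. For Gaussian noise there are no exceptional gaps, and the constant is the largest generalized least squares information per pull. When the spectral density vanishes like $|\omega|^\beta$, the optimal regret has order $(\log T)^{1/(1+\beta)}$, $\log\log T$ or $\log^*T$, according as $\beta<1$, $\beta=1$ or $\beta>1$.

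Keywords: Multi-armed bandits, Lai–Robbins bound, ergodic processes, generalized least squares.

## 1 Introduction

Sequential experiments are often modeled as multi-armed bandits. Writing $A_t$ for the arm chosen in round $t$, $\mu_a$ for the mean of arm $a$, and $\xi_t$ for the noise, the reward is

$$Y_t=\mu_{A_t}+\xi_t. \tag{1}$$

Suppose first that the noise is i.i.d. with density $p$. Under continuity conditions, an arm whose mean is $\Delta$ below the best must be pulled about $\log T/\mathrm{kl}(\Delta)$ times in $T$ rounds, and this many pulls suffice (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). Here

$$\mathrm{kl}(\Delta)=\inf_{d\ge\Delta}\mathrm{KL}\big(p\,\|\,p(\cdot-d)\big). \tag{2}$$

Our concern is with experiments in which $\xi_t$ represents demand, weather or instrument drift. Such noise affects whichever arm is played, and it persists from one round to the next. What replaces (2) in this setting, and can it be attained when the dependence is unknown?

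Earlier work handles dependence in three ways. The first assumes a parametric Markov model. Exact constants are then available for arms that evolve only when pulled (Anantharam et al., 1987) and for controlled chains (Graves and Lai, 1997).

The second widens confidence intervals by mixing coefficients. This has been done for arms with their own reward processes (Audiffren and Ralaivola, 2015; Grünewälder and Khaleghi, 2019) and for linear bandits with a single noise sequence (Abélès et al., 2025). These bounds deteriorate as the dependence grows.

The third allows an adversarial common baseline and relies on randomized actions (Krishnamurthy et al., 2018; Wei and Luo, 2018; Zimmert and Seldin, 2021). It gives logarithmic regret for bounded rewards, but does not use the predictability of the noise. The design literature does use it (Williams, 1952; Kiefer and Wynn, 1984), for fixed experiments in which regret plays no role.

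To our knowledge, both questions were open outside parametric Markov models. We answer them by placing short exploratory experiments at random times among pulls of the leading arm. The surrounding rounds show what each experiment would have produced at the other possible times. This gives evidence that is valid for every noise path and loses no efficiency in the limit.

### 1.1 Theoretical contributions

(i) ***The optimal constant.*** We define an information per pull $I(\Delta)$. No uniformly good policy improves on it, even with knowledge of the noise law, and one policy attains it without that knowledge (Theorem 3.1). The two bounds agree wherever the monotone function $I$ is continuous.

(ii) ***Independence is the worst case.*** We show that $I(\Delta)\ge\mathrm{kl}(\Delta)$, however slowly the noise mixes (Corollary 3.1).

(iii) ***Gaussian processes.*** We express $I$ through the spectral density. The optimal regret is logarithmic exactly when that density is bounded away from zero (Proposition 3.1).

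(iv) ***Rates below the logarithm.*** For a power-law zero of the spectral density at the origin, we find the exact order of the regret. It can be as small as the iterated logarithm (Theorem 3.2).

Section 2 constructs the policy, Section 3 states the results, and Section 4 evaluates them for familiar models. Section 5 proves the main theorem. The remaining proofs are in the Supplementary Materials.

### Notations

We write $[n]=\{1,\ldots,n\}$, $z_{s:t}=(z_s,\ldots,z_t)$, and $1_S$ for the indicator vector of $S$. For a finitely supported sequence, $\hat w(\omega)=\sum_tw_te^{it\omega}$. Integrals over frequencies use normalized Lebesgue measure on $[-\pi,\pi]$. The number of logarithms needed to bring $T$ to at most $1$ is $\log^*T$. We set $1/\infty=0$. Positive constants $c,C$ may change between occurrences.

## 2 Method

### 2.1 Review of the bandit model

There are $K\ge2$ arms. A policy chooses $A_t$ from past actions, past rewards and private randomness independent of $\xi$. It is not told the horizon. Throughout, $\mu\in\mathbb R^K$ has a unique largest coordinate. Put $\Delta_a=\max_b\mu_b-\mu_a$, and let $\Delta_{\min}$ be the smallest positive gap. If $N_a(T)$ counts the pulls of arm $a$, the regret is

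$$R_T=\sum_a\Delta_a\,\mathbb E N_a(T).$$

Since the noise is shared, playing the best arm is optimal even for an agent who knows the whole noise path.

A policy is *consistent* if $\sum_{a:\Delta_a>0}\mathbb EN_a(T)=o(T^\alpha)$ for every $\alpha>0$ and every $\mu$. It is *uniformly good* if this holds uniformly over $\{\mu:\Delta_{\min}\ge\eta\}$, for each $\eta>0$. Both notions refer to a fixed noise law.

### 2.2 Revisiting the Lai–Robbins constant

An *experiment* of length $n$ runs on a baseline $z\in\mathbb R^n$ with an effect $\delta\in\mathbb R$. Using its past observations and an independent random seed, it chooses $v_t\in\{0,1\}$ and observes

$$y_t=z_t+\delta v_t.$$

At the end it reports a bounded measurable *score* $\phi$, a function of $v$, $y$ and the seed. A round with $v_t=1$ is a *probe*, and $|v|$ is the number of probes. In the bandit, a probe pulls a challenger $a$ in place of a leader $b$, so $z_t=\mu_b+\xi_t$ and $\delta=\mu_a-\mu_b$.

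Write $\mathbb E_{z,\delta}$ for expectation with $z$ fixed, and $\mathbb E_\delta$ when $z=\xi_{1:n}$ is random. For $\Delta>0$, define

$$I(\Delta)=\sup\left\{\frac{\mathbb E_{-\Delta}\phi}{\mathbb E_{-\Delta}|v|}\;:\;\mathbb E_{-\Delta}|v|>0,\quad \mathbb E_\delta e^\phi\le1\text{ for all }\delta\ge0\right\}, \tag{3}$$

where the supremum is over experiments of all lengths. This definition combines sequential design (Chernoff, 1959), information per unit cost (Verdú, 1990) and the growth criterion for e-values (Grünwald et al., 2024).

Adding $\eta>0$ to each probed response turns an experiment for $\Delta$ into one for $\Delta+\eta$. Hence $I$ is nondecreasing. We denote its right limit by $I(\Delta+)$.

### 2.3 Dependency adjusted evidence

The constraint in (3) involves the unknown noise law. We replace it with one that holds for every baseline. The device is the randomization argument of Fisher (1935), in the e-value form that divides a statistic by its average over the possible assignments (see Ramdas and Wang, 2025).

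A *step experiment* uses a finite partition of $\mathbb R$ into intervals $[l,r)$ with rational or infinite endpoints. Its probing probabilities and score take rational values, and depend only on the choices made and the intervals containing the observations. There are countably many step experiments. For one of length $n$, put

$$B=\max|\phi|,\qquad G(\delta,z)=\mathbb E_{z,\delta}e^\phi .$$

Given an integer $M\ge1$, we build a *certificate* of length $M+n-1$. It runs the step experiment from a uniformly random start in $[M]$, and makes no other probes. Its score is

$$\ell=\phi-\log\widehat G,\qquad \widehat G=\sup_{\delta\ge0}\frac1M\sum_{u=1}^MG(\delta,y_{u:u+n-1})+\frac{2ne^B}{M}. \tag{4}$$

**Assumption 1 (Ergodicity).** The noise is stationary and ergodic, and $\mathbb E|\xi_1|^{2+\epsilon_0}<\infty$ for some $\epsilon_0>0$.

**Assumption 2 (Densities).** For every $n$, the vector $\xi_{1:n}$ has a Lebesgue density.

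**Lemma 2.1 (Validity and efficiency of certificates).**

(a) Every certificate has a bounded score, and $\mathbb E_{z,\delta}e^\ell\le1$ for all $z$ and all $\delta\ge0$.

(b) Under Assumptions 1 and 2, let $\theta\in\mathbb R$, $\Delta>0$, $0<\kappa<I(\Delta)$ and $\epsilon>0$. There are a certificate, of some length $m$, and a number $h^*>0$ such that $h(z)=\mathbb E_{z,-\Delta}[\ell-\kappa|v|]$ satisfies

$$\mathbb E\,|h(\theta+\xi_{1:m})-h^*|\le\epsilon h^*.$$

The proof is in Section S1.

### 2.4 Selecting an arm

We do not know which certificate is efficient, and the ergodic theorem gives no rate at which this could be estimated. We therefore let each certificate promise a rate of evidence per probe, and drop it when it falls behind. A *bid* is a certificate together with a positive rational *price* $\kappa$. Fix an enumeration of all bids.

We also need a crude comparison of arms. Let

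$$\psi(u)=\operatorname{sign}(u)\left(1-\frac1{\log(e+|u|)}\right).$$

A *duel* plays arms $b$ and $a$ in two consecutive rounds, in random order. It records $D_{ba}=-D_{ab}$, the value of $\psi$ at the reward of $b$ minus the reward of $a$. A *sweep* holds one duel for each pair, in a fixed order, and lasts $H=K(K-1)$ rounds. Let $\bar D_{ba}(n)$ be the average over $n$ consecutive sweeps.

**Algorithm 1: Select($x$).** The input is an integer $x\ge1$. Put $J=\lfloor x^{1/10}\rfloor$.

1. *Pilot.* Play $n_1=\lceil\sqrt x\rceil$ sweeps. Choose a leader $b$ maximizing $\min_{a\ne b}\bar D_{ba}(n_1)$. For $a\ne b$, set the price floor $\underline\kappa_a=\big(\bar D_{ba}(n_1)/(4H)\big)^2$.

2. *Bidding.* Among the first $J$ bids, keep those whose length, price and $\sup|\ell|$ are at most $J$. Sort them by decreasing price. Divide the next $KJ^3x$ rounds into slots of length $J^2x$. Give each arm $J$ consecutive slots, and assign these to the sorted bids in order.

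   For each $a\ne b$, start from $Q_a=0$ and go through the bids, skipping those priced below $\underline\kappa_a$. In a bid's slot, repeat its certificate back to back, with leader $b$ and challenger $a$, adding each score to $Q_a$. Stop the bid as soon as one of the following occurs.
   - $Q_a\ge x$. Then $a$ is *beaten*, and its remaining bids are skipped.
   - This bid's running total of $\ell-\kappa|v|$ is below $-\sqrt x$.
   - The certificate has been run $Jx$ times.

   Play $b$ in all unused rounds.

3. *Decision.* If every $a\ne b$ is beaten, name $b$. Otherwise hold a *race*: play new sweeps until, after $n$ of them, some arm $b'$ satisfies
$$\bar D_{b'a}(n)\ge\sqrt{2\{x+\log(2Kn^2)\}/n}\qquad\text{for all }a\ne b'.$$
Name $b'$.

### 2.5 The policy

The policy accumulates evidence over repeated calls to Select.

**Algorithm 2.** Start with $W_b=0$ for every arm. Epoch $k=1,2,\ldots$ lasts $\lceil e^{k^2}\rceil$ rounds.

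1. If some arm has $W_b\ge k^2+k$, fix such a $b$. Make a *short call* Select($2k+4$), and then play $b$ for the rest of the epoch.
2. Otherwise make a *long call* Select($(k+2)^2$), and then play the arm it names for the rest of the epoch.
3. A call still running at the end of the epoch is stopped and names no arm. With $x$ the parameter of the call, update every arm by
$$W_b\leftarrow W_b+\log\left(\tfrac12+\tfrac14e^x\,1\{b\text{ was named}\}\right).$$

## 3 Optimality

### 3.1 Assumptions

Assumption 1 allows long memory and processes that do not mix at all. The moment condition serves only to control the duels. Assumption 2 lets us approximate arbitrary experiments by a countable family, and requires no smoothness of the densities. Algorithm 2 uses no parameter from either assumption.

### 3.2 Main result

**Theorem 3.1.** Under Assumptions 1 and 2, the following hold for every $\mu$ and every suboptimal arm $a$.

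(a) Every uniformly good policy, including one that knows the noise law, satisfies
$$\liminf_{T\to\infty}\frac{\mathbb EN_a(T)}{\log T}\ge\frac1{I(\Delta_a+)}.$$

(b) Algorithm 2 is uniformly good and satisfies
$$\limsup_{T\to\infty}\frac{\mathbb EN_a(T)}{\log T}\le\frac1{I(\Delta_a)}.$$

Thus, if the gaps avoid the at most countably many discontinuities of $I$, Algorithm 2 has the optimal regret

$$R_T=\Big(\sum_{a:\Delta_a>0}\frac{\Delta_a}{I(\Delta_a)}+o(1)\Big)\log T.$$

**Corollary 3.1.** Under Assumptions 1 and 2, define $\mathrm{kl}$ by (2) with $p$ the density of $\xi_1$. Then $I(\Delta)\ge\mathrm{kl}(\Delta)$, with equality for i.i.d. noise. Hence Algorithm 2 satisfies $\limsup_T\mathbb EN_a(T)/\log T\le1/\mathrm{kl}(\Delta_a)$ whatever the dependence.

The corollary is proved in Section S2.

### 3.3 Examples

#### 3.3.1 Stationary Gaussian processes

Let $\xi$ be a centered stationary Gaussian process whose spectral measure $F$ is nonzero and has no atoms. It is ergodic (Maruyama, 1949), and each $\Sigma_n=\mathrm{Cov}(\xi_{1:n})$ is nonsingular, so both assumptions hold. Let $f$ be the density of the absolutely continuous part of $F$, and put $f_{\min}=\operatorname{ess\,inf}f$. White noise of variance $\sigma^2$ has $f=\sigma^2$.

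The generalized least squares (GLS) information for a shift applied at the times $S\subseteq[n]$ is

$$q_n(S)=1_S^\top\Sigma_n^{-1}1_S.$$

**Proposition 3.1.** For this noise, $I(\Delta)=\rho\Delta^2/2$, where

$$\rho=\sup_n\max_{\emptyset\ne S\subseteq[n]}\frac{q_n(S)}{|S|}=\sup_{S\subset\mathbb Z,\ 0<|S|<\infty}\frac1{|S|}\int\frac{|\hat1_S|^2}{f}. \tag{5}$$

Moreover, $0.46/f_{\min}\le\rho\le1/f_{\min}$. The lower bound in Theorem 3.1 holds here for every consistent policy.

The optimal coefficient of $\log T$ is therefore $\sum_{a:\Delta_a>0}2/(\rho\Delta_a)$. It vanishes if and only if $f_{\min}=0$. The proof is in Section S3.

#### 3.3.2 Spectral densities with a zero

When $f_{\min}=0$, Theorem 3.1 says only that the regret is $o(\log T)$. The next result finds its order. For $\beta>0$, let

$$\Psi_\beta(T)=\begin{cases}(\log T)^{1/(1+\beta)},&\beta<1,\\ \log\log T,&\beta=1,\\ \log^*T,&\beta>1.\end{cases}$$

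**Theorem 3.2.** Let the noise be centered, stationary and Gaussian, with an absolutely continuous spectrum satisfying $c|\omega|^\beta\le f(\omega)\le C|\omega|^\beta$ on $[-\pi,\pi]$.

(a) Every consistent policy has $\liminf_T\mathbb EN_a(T)/\Psi_\beta(T)>0$ for every $\mu$ and every suboptimal $a$.

(b) There is a policy, using $f$, with $R_T=O(\Psi_\beta(T))$ for every $\mu$.

The policy and the proof are in Section S4.

## 4 Illustrations

*Autoregression.* Consider Gaussian AR(1) noise with coefficient $\alpha\in(-1,1)$ and marginal variance $\sigma^2$. If $S$ contains $j$ pairs of adjacent times, the integral in (5) equals

$$\frac{(1+\alpha^2)|S|-2\alpha j}{\sigma^2(1-\alpha^2)}.$$

Isolated probes are best for $\alpha\ge0$, and long runs are best for $\alpha<0$. Relative to independent noise of the same variance, the optimal regret is multiplied by $(1-\alpha^2)/(1+\alpha^2)$ in the first case and by $(1-|\alpha|)/(1+|\alpha|)$ in the second. At $\alpha=0.9$ the factor is about $0.105$, although the long-run variance is $19\sigma^2$.

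*Long memory.* For $f(\omega)=|1-e^{i\omega}|^{-2d}$ with $0<d<1/2$, the Fourier coefficients of $1/f$ at nonzero lags are negative. Hence $\rho=\int1/f=\Gamma(1+2d)/\Gamma(1+d)^2$. As $d\uparrow1/2$, the noise variance diverges while $\rho\to4/\pi$.

*Differenced noise.* If $\xi_t=e_t-e_{t-1}$ with i.i.d. standard normal $e_t$, then $\beta=2$ and the optimal regret is $\Theta(\log^*T)$.

## 5 Proof of Optimality

Label the best arm $1$. We first prove the lower bound, and then analyze duels, Select and the policy in turn.

### 5.1 Lower bound

Fix a uniformly good policy, an arm $a\ne1$, and $\eta,\alpha\in(0,1)$. Simulate $T$ rounds of the policy as an experiment. When it pulls $b\ne a$, set $v_t=0$ and return the reward $\mu_b+y_t$. When it pulls $a$, set $v_t=1$ and return $\mu_1+\eta+y_t$.

The effect $-(\Delta_a+\eta)$ reproduces the instance $\mu$. Any effect $\delta\ge0$ makes $a$ best by at least $\eta$. By Markov's inequality, $\mathbb P_\delta(|v|\le T/2)=o(T^{\alpha-1})$ uniformly in $\delta\ge0$. So for large $T$ the score

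$$\phi=\log\left(\tfrac12+\tfrac12T^{1-\alpha}1\{|v|\le T/2\}\right)$$

satisfies $\mathbb E_\delta e^\phi\le1$ for all $\delta\ge0$.

Under $\mu$ we have $\mathbb P(|v|\le T/2)\to1$, so $\mathbb E\phi=(1-\alpha+o(1))\log T$. In particular $\mathbb E|v|>0$: otherwise the law would not depend on $\delta$, and Jensen's inequality would give $\mathbb E\phi\le0$. Now (3) yields

$$\mathbb EN_a(T)\ge\frac{(1-\alpha+o(1))\log T}{I(\Delta_a+\eta)}.$$

Letting $T\to\infty$ and then $\alpha,\eta\downarrow0$ proves Theorem 3.1(a).

### 5.2 Duels

Fix $0<\eta\le\min(1,\Delta_{\min})$. The derivative $\psi'(u)=\{(e+|u|)\log^2(e+|u|)\}^{-1}$ is convex and decreasing on $[0,\infty)$. If the two noise values in a duel differ by $u$, and $d=\mu_b-\mu_a$, the conditional mean of $D_{ba}$ is

$$m_d(u)=\tfrac12\{\psi(d+u)+\psi(d-u)\}=\tfrac12\int_{-d}^d\psi'(u+s)\,ds.$$

This has the sign of $d$, and it is at least $\eta\psi'(\eta+|u|)$ when $d\ge\eta$.

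For sweeps that begin after a deterministic time $t_0$, put

$$\xi^*=\sup_n\frac1n\sum_{t=1}^n|\xi_{t_0+t}|,\qquad\gamma=\eta\psi'(\eta+H\xi^*),\qquad\Gamma=\gamma^{-2}\log(2/\gamma).$$

The dominated ergodic theorem gives $\xi^*\in L^{2+\epsilon_0}$, so $\Gamma\in L^r$ for some $r>1$. The law of $\Gamma$ depends only on $K$, $\eta$ and the noise law.

By Jensen's inequality, $\mathbb E[\bar D_{1a}(n)\mid\xi]\ge\gamma$ for all $n$ and all $a\ne1$. Given $\xi$, the duels are independent and lie in $[-1,1]$. Hoeffding's inequality gives

$$\mathbb P\big(\bar D_{1a}(n)<\gamma/2\mid\xi\big)\le e^{-n\gamma^2/8}. \tag{6}$$

The threshold of the race is at most $\gamma/2$ once $n\ge Cx\Gamma$. Summing (6) over these $n$ shows that

$$\mathbb E[\text{length of the race}\mid\xi]\le Cx\Gamma, \tag{7}$$

with $C$ depending only on $K$.

A single duel is also an experiment with one probe. Let $\gamma_a=\mathbb E\,m_{\Delta_a}(\xi_1-\xi_2)>0$. By Hoeffding's lemma, the score $\gamma_aD_{1a}-\gamma_a^2/2$ satisfies the constraint in (3). Therefore

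$$I(\Delta_a)\ge\gamma_a^2/2. \tag{8}$$

### 5.3 Analysis of Select

**Proposition 5.1.** Suppose Select($x$) starts at a deterministic time and is allowed to finish.

(a) For each fixed noise path, it names a suboptimal arm with probability at most $2e^{-x}$.

(b) Its expected length given $\xi$ is at most $Cx^2\Gamma$, where $\Gamma$ is computed from the noise following Step 2.

(c) Its number $N_a$ of pulls of $a\ne1$ satisfies $\limsup_{x\to\infty}\mathbb EN_a/x\le1/I(\Delta_a)$.

*Proof.* (a) If the leader is not arm $1$, Lemma 2.1(a) makes $e^{Q_1}$ a nonnegative supermartingale starting at one. By Ville's inequality, arm $1$ is beaten with probability at most $e^{-x}$. In the race, $\bar D_{b1}(n)$ has nonpositive mean for $b\ne1$. Hoeffding's inequality bounds the error of the race by $K\sum_ne^{-x}/(2Kn^2)\le e^{-x}$.

(b) Steps 1 and 2 have deterministic total length $O(x^{13/10})$. Add (7), and note that $\Gamma\ge\log2$.

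(c) By (8), we can choose a rational $\kappa_a\in(\gamma_a^2/4,I(\Delta_a))$ for every $a\ne1$.

*The pilot.* Let $\mathcal G$ be the event that $\bar D_{1a}(n_1)\ge\gamma/2$ for all $a\ne1$, with $\gamma$ computed from the start of the pilot. By (6),

$$\mathbb P(\mathcal G^c)\le8K\,\mathbb E\gamma^{-2}/n_1=O(x^{-1/2}).$$

On $\mathcal G$, the leader is arm $1$ and $\underline\kappa_a\ge\gamma^2/(64H^2)$. Count time from the start of the pilot. Since $m_{\Delta_a}\ge0$, the ergodic theorem gives

$$\mathbb E[\bar D_{1a}(n_1)\mid\xi]\le\frac1{n_1}\sum_{t\le Hn_1}m_{\Delta_a}(\xi_t-\xi_{t+1})\longrightarrow H\gamma_a.$$

So, with probability tending to one, $0<\bar D_{1a}(n_1)\le2H\gamma_a$ and hence $\underline\kappa_a<\kappa_a$.

*Accounting for the bids.* One repetition changes a bid's running total by at most $2J^2$. That total therefore stays above $-\sqrt x-2J^2$. Put $\zeta=J(\sqrt x+2J^2)=o(x)$. Let the $j$th bid have price $\kappa^{(j)}$, and let $N^{(j)}$ count its probes of $a$ so far. After every repetition in Step 2,

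$$\sum_j\kappa^{(j)}N^{(j)}-\zeta\le Q_a\le x+J. \tag{9}$$

*One bid succeeds.* Let $\mathcal B_a$ be the event that arm $1$ is the leader and $a$ is beaten by a bid of price at least $\kappa_a$. We claim that $\mathbb P(\mathcal B_a)\to1$.

Fix $\epsilon>0$, and take the certificate of Lemma 2.1(b) for $(\theta,\Delta,\kappa)=(\mu_1,\Delta_a,\kappa_a)$. For large $x$, Step 2 keeps this certificate at price $\kappa_a$. Imagine repeating it forever from the start of its slot, with arms $1$ and $a$. Let $X_j$ be the total of $\ell-\kappa_a|v|$ after $j$ repetitions. The slot is deterministic, so the law of $(X_j)$ does not depend on $x$.

Given $\xi$, the increments are independent and bounded. Their conditional means form a stationary sequence, each term distributed as $h(\mu_1+\xi_{1:m})$. By the strong law and Birkhoff's theorem, $X_j/j$ converges almost surely to a possibly random $\bar h$ with $\mathbb E|\bar h-h^*|\le\epsilon h^*$. Thus $\mathbb P(\bar h>0)\ge1-\epsilon$. Since $J\to\infty$, with probability at least $1-\epsilon-o(1)$ we have

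$$\inf_jX_j\ge-\sqrt x\qquad\text{and}\qquad X_{Jx}\ge x+\zeta.$$

Suppose this holds, the leader is $1$, and $\underline\kappa_a<\kappa_a$. Either an earlier bid beats $a$, or this bid starts with $Q_a\ge-\zeta$ and beats $a$ within $Jx$ repetitions. As $\epsilon$ is arbitrary, the claim follows.

*Counting pulls.* By (9), Step 2 pulls $a$ at most $(1+o(1))x/\kappa_a$ times on $\mathcal B_a$. By (9) and the price floor, it pulls $a$ at most $Cx\gamma^{-2}$ times on $\mathcal G$. In every case it has only $O(x^{13/10})$ rounds. Its expected number of pulls of $a$ is therefore at most

$$(1+o(1))\frac x{\kappa_a}+Cx\,\mathbb E[\gamma^{-2}1_{\mathcal B_a^c}]+O(x^{4/5}).$$

The middle term is $o(x)$, because $\gamma^{-2}$ has a fixed integrable law. The race takes place only outside $\bigcap_{a\ne1}\mathcal B_a$ and uses fresh randomness, so by (7) it also contributes $o(x)$. The pilot contributes $O(\sqrt x)$. Let $\kappa_a\uparrow I(\Delta_a)$. $\square$

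### 5.4 Proof of Theorem 3.1

It remains to prove part (b). For $b\ne1$, Proposition 5.1(a) makes $e^{W_b}$ a supermartingale given $\xi$. The probability that epoch $k$ plays a wrong arm after its call is thus at most $Ke^{-k^2-k}+2e^{-(k+2)^2}$. Multiplied by the length of the epoch, this is summable in $k$.

Suppose that no suboptimal arm has $W_b\ge k^2+k$ at the start of epoch $k$, and that the call of this epoch names arm $1$. After a short call,

$$W_1\ge k^2+k+(2k+4)-\log4.$$

After a long call,

$$W_1\ge-(k-1)\log2+(k+2)^2-\log4.$$

Both bounds exceed $(k+1)^2+(k+1)$, so the next call is short.

By Proposition 5.1(b) and Markov's inequality, the call in epoch $k$ is cut off with probability $O(k^4e^{-k^2})$. It follows that the call in epoch $k+1$ is long with probability $O(e^{-k})$. Each call uses fresh randomness. Proposition 5.1(b) and Hölder's inequality therefore bound the expected time spent in a long call in epoch $k$ by $Ck^4e^{-ck}$, which is summable.

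Only the short calls remain. If $T$ lies in epoch $k$, then $\log T\ge(k-1)^2$. By Proposition 5.1(c),

$$\mathbb EN_a(T)\le\frac1{I(\Delta_a)}\sum_{j\le k}(2j+4)+o(k^2)\le\Big(\frac1{I(\Delta_a)}+o(1)\Big)\log T.$$

Using part (b) of the proposition in place of part (c) gives $\mathbb EN_a(T)=O((\log T)^{3/2})$, with a constant depending only on $K$, $\eta$ and the noise law. Hence the policy is uniformly good. $\square$

## 6 Discussion

For noise shared by the arms, serial dependence never increases the optimal coefficient of $\log T$, and ignorance of the noise law costs nothing at this order. For Gaussian noise, the coefficient is set by the most informative pattern of pulls.

The results have several limits. Algorithm 2 searches a countable family of experiments, and we give no rate for its convergence to the optimal constant. For general noise, (3) is a supremum over all lengths, the lower bound assumes uniform goodness, and the two bounds may differ at a jump of $I$. The policy of Theorem 3.2 uses the spectral density. Whether its rates can be attained without that knowledge remains open, as does the extension to linear bandits.

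# Supplementary Materials

We use two standard facts.

* *Ergodic Glivenko–Cantelli theorem.* For a stationary ergodic sequence in $\mathbb R^n$, the empirical probabilities of axis-parallel boxes converge uniformly, almost surely. See Adams and Nobel (2010) for a more general result.
* *Donsker–Varadhan formula.* We have $\mathrm{KL}(P\|Q)=\sup_\phi\{\mathbb E_P\phi-\log\mathbb E_Qe^\phi\}$, over bounded measurable $\phi$. On $\mathbb R$, step functions suffice.

## S1 Proof of Lemma 2.1

(a) The score is bounded because $e^{-B}\le G\le e^B$. Let

$$\bar G(z)=\sup_{\delta\ge0}\frac1M\sum_{u=1}^MG(\delta,z_{u:u+n-1}).$$

At most $2n-1$ windows of $y$ differ from those of $z$. Hence

$$\bar G(z)\le\widehat G\le\bar G(z)+4ne^B/M. \tag{S1}$$

The start is uniform on $[M]$, so $\mathbb E_{z,\delta}e^\phi\le\bar G(z)$ for $\delta\ge0$. Dividing by $\bar G(z)$ and using (S1) proves (a).

(b) In this part, $\mathbb E_\delta$ refers to the baseline $\theta+\xi$. Subtracting $\theta$ from all observations shows that this does not change (3). Choose an experiment of some length $n$ with $|\phi|\le B$ and

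$$\sup_{\delta\ge0}\mathbb E_\delta e^\phi\le1,\qquad\mathbb E_{-\Delta}[\phi-\kappa|v|]=4c_0>0.$$

*Removing the seed.* Let $\pi(v,y)$ be the probability that the experiment chooses $v$ when fed the observations $y$. It factors as $\prod_t\pi_t(v_t\mid v_{1:t-1},y_{1:t-1})$. If $p_n$ is the density of the baseline, then $(v,y)$ has density $\pi(v,y)p_n(y-\delta v)$. The conditional law of the seed given $(v,y)$ does not involve $\delta$. Replacing $\phi$ by $\log\mathbb E[e^\phi\mid v,y]$ preserves every $\mathbb E_\delta e^\phi$ and does not decrease $\mathbb E_{-\Delta}\phi$. So we may assume $\phi=\phi(v,y)$.

*Passing to a step experiment.* Choose a rational $D>0$ with $e^{-D}\le c_0$, and then an integer $R$ with

$$(B+D)\,\mathbb P\big(\max_{t\le n}|\theta+\xi_t|\ge R-\Delta\big)\le c_0.$$

Redefine $\phi=-D$ outside the box $\mathcal R=[-R,R)^n$. This lowers $\mathbb E_{-\Delta}\phi$ by at most $c_0$.

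Take step experiments whose probabilities $\pi_t^{(j)}$ and uniformly bounded scores $\phi^{(j)}$ converge almost everywhere to $\pi_t$ and $\phi$, with $\phi^{(j)}=-D$ outside $\mathcal R$. By dominated convergence, their values of $\mathbb E_{-\Delta}[\phi-\kappa|v|]$ tend to a limit of at least $3c_0$.

The functions $g_j=|\pi^{(j)}e^{\phi^{(j)}}-\pi e^\phi|$ are uniformly bounded and tend to zero almost everywhere. For every $v$, $\delta$ and $A>0$,

$$\int_{\mathcal R}g_j(v,y)\,p_n(y-\delta v)\,dy\le A\int_{\mathcal R}g_j(v,y)\,dy+C\int_{\{p_n>A\}}p_n(y)\,dy.$$

Thus the left side tends to zero uniformly in $\delta$. The step experiments therefore have $\sup_{\delta\ge0}\mathbb E_\delta e^\phi\le1+c_0+o(1)$, and one of them satisfies

$$h^*:=\mathbb E_{-\Delta}[\phi-\kappa|v|]-\log\sup_{\delta\ge0}\mathbb E_\delta e^\phi>0.$$

*Letting $M$ grow.* For this step experiment,

$$G(\delta,z)=\sum_v\pi(v,z+\delta v)\,e^{\phi(v,z+\delta v)}.$$

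As a function of $z$, this is a linear combination of a fixed number of indicators of boxes, with coefficients free of $\delta$. By the ergodic Glivenko–Cantelli theorem, $\bar G(\theta+\xi)\to\sup_{\delta\ge0}\mathbb E_\delta e^\phi$ almost surely as $M\to\infty$.

The conditional mean of $\phi-\kappa|v|$ given the baseline is an average over the $M$ starts. It converges to $\mathbb E_{-\Delta}[\phi-\kappa|v|]$ by the ergodic theorem. With (S1), this gives $h(\theta+\xi_{1:M+n-1})\to h^*$ almost surely and boundedly, hence in $L^1$. Take $M$ large. $\square$

## S2 Proof of Corollary 3.1

Fix $\kappa<\mathrm{kl}(\Delta)$. For each $d\ge\Delta$, the Donsker–Varadhan formula provides a step function $g$ with

$$\mathbb Eg(\xi_1)>\kappa,\qquad\mathbb Ee^{g(\xi_1+d)}<1. \tag{S2}$$

Since $\xi_1$ has a density, the same $g$ works in a neighborhood of $d$. One function works for all sufficiently large $d$: let it equal $2|\kappa|+2$ on a bounded interval of probability at least $1/2$, and $-1$ elsewhere. By compactness, there are finitely many step functions $g_j$, all with $\mathbb Eg_j(\xi_1)>\kappa$, such that every $d\ge\Delta$ satisfies (S2) with one of them.

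Let $\xi_i'$ be i.i.d. copies of $\xi_1$. By the law of large numbers, we can fix $n$ with

$$\mathbb E\min_j\sum_{i\le n}g_j(\xi_i')-\log2>\kappa n.$$

Take $n$ consecutive segments of length $M$, and probe once at an independent uniform time $u_i$ in each. Use the score

$$\phi=\min_j\sum_{i\le n}g_j(y_{u_i}+\Delta)-\log2.$$

Given $\xi$, the values $\xi_{u_i}$ are independent draws from the empirical distributions of the segments. By stationarity and the ergodic Glivenko–Cantelli theorem, each of these converges in probability to the law of $\xi_1$, uniformly over intervals, as $M\to\infty$.

For $\delta\ge0$, bound the minimum using the $g_j$ that works for $d=\delta+\Delta$. This gives $\sup_{\delta\ge0}\mathbb E_\delta e^\phi\le1/2+o(1)$. Also $\mathbb E_{-\Delta}\phi>\kappa n$ for large $M$. Hence $I(\Delta)\ge\kappa$.

For i.i.d. noise, the chain rule gives

$$\mathrm{KL}(\mathbb P_{-\Delta}\|\mathbb P_\delta)=\mathbb E_{-\Delta}|v|\cdot\mathrm{KL}\big(p\,\|\,p(\cdot-\Delta-\delta)\big).$$

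For every experiment in (3) and every $\delta\ge0$, this is at least $\mathbb E_{-\Delta}\phi$. So $I(\Delta)\le\mathrm{kl}(\Delta)$. $\square$

## S3 Proof of Proposition 3.1

Write $\Sigma_n^{-1}=L^\top L$, where $L$ is the lower triangular matrix mapping $\xi_{1:n}$ to its standardized innovations $e=L\xi_{1:n}$. Each $e_t$ is standard normal and independent of $\xi_{1:t-1}$. The $t$th row of $L$ is the same for all $n\ge t$, apart from trailing zeros.

*The value of $I$.* Let $\rho$ be the first supremum in (5). For any experiment, the log-likelihood ratio of $\mathbb P_{-\Delta}$ to $\mathbb P_0$, evaluated under $\mathbb P_{-\Delta}$, is

$$-\Delta\,e^\top Lv+\tfrac12\Delta^2\,v^\top\Sigma_n^{-1}v.$$

The coordinate $(Lv)_t$ is determined by the seed and $\xi_{1:t-1}$, so the first term has mean zero. Thus $\mathbb E_0e^\phi\le1$ implies $\mathbb E_{-\Delta}\phi\le\frac12\rho\Delta^2\,\mathbb E_{-\Delta}|v|$. This step uses only the constraint at $\delta=0$. The argument of Section 5.1 then needs only one alternative instance, and so applies to every consistent policy.

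Conversely, probe on a fixed nonempty set $S\subseteq[n]$ and take

$$\phi=-\Delta\,1_S^\top\Sigma_n^{-1}y-\tfrac12\Delta^2q_n(S).$$

Then $\mathbb E_\delta e^\phi=e^{-\Delta\delta q_n(S)}\le1$ for $\delta\ge0$, and $\mathbb E_{-\Delta}\phi=\frac12\Delta^2q_n(S)$. Clip $\phi$ to $[-B,B]$, subtract $\log(1+e^{-B})$, and let $B\to\infty$. This proves $I(\Delta)=\rho\Delta^2/2$.

*The spectral form.* For $|S|=1$, what follows is the interpolation formula of Kolmogorov (1941). We have

$$q_n(S)=\sup_w\Big\{2\,\mathrm{Re}\int\hat w\,\overline{\hat1_S}-\int|\hat w|^2\,dF\Big\}, \tag{S3}$$

over real $w$ supported on $[n]$. Allowing complex $w$ does not increase the supremum. Completing the square gives $q_n(S)\le\int|\hat1_S|^2/f$.

By stationarity, translating $S$ and increasing $n$ makes every finitely supported $w$ available. The functional in (S3) is continuous in $L^2$ of $F$ plus Lebesgue measure, and trigonometric polynomials are dense in that space. We may therefore replace $\hat w$ by $\hat1_S/(f+\epsilon)$, set to zero on a Lebesgue-null set carrying the singular part of $F$. The resulting value is at least $\int|\hat1_S|^2/(f+\epsilon)$. Letting $\epsilon\downarrow0$ proves (5).

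*The bounds on $\rho$.* Parseval's identity gives $\rho\le1/f_{\min}$. For the lower bound, fix $\omega_0$ and $s\in(0,\pi)$. Draw $\vartheta$ uniformly on the circle, and let

$$S=\{t\in[n]:\vartheta+t\omega_0\in[-s,s]\bmod2\pi\}.$$

Then $\mathbb E|S|=ns/\pi$. The Fourier coefficients of the indicator of $[-s,s]$ at $\pm1$ equal $\sin(s)/\pi$. Bessel's inequality in $\vartheta$ gives

$$\mathbb E|\hat1_S(\omega)|^2\ge\frac{n\sin^2s}{\pi^2}\{\mathcal F_n(\omega-\omega_0)+\mathcal F_n(\omega+\omega_0)\},$$

where $\mathcal F_n$ is the Fejér kernel. For $A>0$, the function $g=\min(1/f,A)$ is even and bounded, so (5) yields

$$\rho\ge\frac{2\sin^2s}{\pi s}\,(\mathcal F_n*g)(\omega_0).$$

Since $\mathcal F_n*g\to g$ in $L^1$, the supremum of the convolution over $n$ and $\omega_0$ is at least $\operatorname{ess\,sup}g$. Let $A\to\infty$ and take $s=7/6$, for which the prefactor exceeds $0.46$. $\square$

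## S4 Proof of Theorem 3.2

### S4.1 Two estimates

**Lemma S1.** For every $S\subseteq[n]$,

$$\sqrt{q_n(S)}\le C\sum_{t\in S}\Big(\sum_{j=1}^tj^{\beta-2}\Big)^{1/2}.$$

If $\beta<1$, then also $q_n(S)\le C|S|^{1+\beta}$.

*Proof.* For $w\in\mathbb R^n$, write $(1-z)^{\beta/2}\sum_tw_tz^{t-1}=\sum_{j\ge0}b_jz^j$. By Parseval's identity and the lower bound on $f$, we have $\sum_jb_j^2\le Cw^\top\Sigma_nw$. The $j$th Taylor coefficient of $(1-z)^{-\beta/2}$ is $O((j+1)^{\beta/2-1})$. Multiplying the two series and applying Cauchy–Schwarz gives

$$w_t^2\le C\,w^\top\Sigma_nw\sum_{j=1}^tj^{\beta-2}.$$

The first claim follows because $q_n(S)=\sup_{w\ne0}(\sum_{t\in S}w_t)^2/w^\top\Sigma_nw$.

For the second, split $\int|\hat1_S|^2/f$ at $|\omega|=1/|S|$. Use $|\hat1_S|\le|S|$ at the lower frequencies and Parseval's identity at the higher ones. $\square$

**Lemma S2.** Let $s$ and $m$ be powers of two with $2s\le\sqrt m$. There is a sequence $w$ supported on $(-m,3m]$ with $\sum_tw_t=0$, $\sum_{t=1}^sw_t=1$ and

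$$\mathrm{Var}\Big(\sum_tw_t\xi_t\Big)\le\sigma^2(s,m):=\begin{cases}Cs^{-1-\beta},&\beta<1,\\ C/(s^2\log m),&\beta=1,\\ Cm^{1-\beta},&\beta>1.\end{cases}$$

*Proof.* Fix a smooth $\chi$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. For each power of two $r\in[2s,m]$, put

$$w_t^{(r)}=\chi(t/r)-\chi(t/r-2).$$

This sequence has the required support, sums to zero, and equals one on $[s]$. Its transform is $(1-e^{2ir\omega})\sum_t\chi(t/r)e^{it\omega}$. Repeated summation by parts gives, for every integer $j\ge1$,

$$|\hat w^{(r)}(\omega)|\le C_j\,r\min\{r|\omega|,(r|\omega|)^{-j}\}.$$

Hence $\int|\hat w^{(r)}|^2f\le Cr^{1-\beta}$. Take $w=w^{(2s)}/s$ if $\beta<1$, and $w=w^{(m)}/s$ if $\beta>1$.

For $\beta=1$, we have $|\hat w^{(r)}(\omega)|\le Cg(r|\omega|)/|\omega|$ with $g(u)=\min(u^2,u^{-2})$. The sum of $g(r|\omega|)$ over all powers of two is bounded. If $N\ge\frac12\log_2m$ is the number of admissible $r$, then

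$$\int\Big|\sum_r\hat w^{(r)}\Big|^2f\le C\sum_r\int\frac{g(r|\omega|)}{|\omega|}\le CN.$$

Take $w=\sum_rw^{(r)}/(sN)$. $\square$

### S4.2 Lower bound

Let $S$ be the set of times at which $a$ is pulled, and put $S_n=S\cap[n]$. Obtain $\mu'$ by raising $\mu_a$ by $d=2\Delta_a$, which makes $a$ the unique best arm. Under $\mu$, the log-likelihood ratio of $\mu$ to $\mu'$ after $n$ rounds is

$$\Lambda_n=-d\,e^\top L1_{S_n}+\tfrac12d^2q_n(S_n).$$

The process $\exp\{\Lambda_n-d^2q_n(S_n)\}$ is a nonnegative martingale, so it is almost surely bounded. By a change of measure and consistency,

$$\mathbb P_\mu\big(|S_n|\le n/2,\ \Lambda_n\le\tfrac12\log n\big)\le\sqrt n\,\mathbb P_{\mu'}(|S_n|\le n/2)=o(n^{-1/4}).$$

This is summable along powers of two. If instead $|S_n|>n/2$, then $q_n(S_n)\ge n/(2\sup f)$. By Borel–Cantelli, there is a deterministic $c>0$ such that, almost surely,

$$q_n(S_n)\ge c\log n\quad\text{for all large powers of two }n. \tag{S4}$$

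*Case $\beta<1$.* Lemma S1 and (S4) give $|S_n|\ge c(\log n)^{1/(1+\beta)}$ for these $n$.

*Case $\beta=1$.* Put $T_k=2^{2^k}$, $s_0=|S_{T_0}|$ and $s_j=|S\cap(T_{j-1},T_j]|$. Lemma S1 and (S4) at $n=T_k$ give $\sum_{j\le k}s_j2^{(j-k)/2}\ge c$ for all large $k$. Summing these inequalities over the indices up to $k$ yields $|S_{T_k}|\ge ck-O(1)$.

*Case $\beta>1$.* Lemma S1 gives $q_n(S_n)\le C(\max S_n)^{\beta+1}$. By (S4), $S$ meets $(\log\log n,n]$ for all large $n$. Iterating from $n=T$ produces $\frac12\log^*T-O(1)$ disjoint intervals, each of which meets $S$.

In every case, $\liminf_T|S_T|/\Psi_\beta(T)\ge c$ almost surely. Fatou's lemma proves (a).

### S4.3 Upper bound

*Confidence sets.* Start by pulling arms $1,\ldots,K$ in order. Let $Z_n$ be the $n\times K$ binary matrix of pulls. For $n\ge K$, define

$$V_n=Z_n^\top\Sigma_n^{-1}Z_n,\qquad\hat\mu_n=V_n^{-1}Z_n^\top\Sigma_n^{-1}Y_{1:n}.$$

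The rows $x_t$ of $LZ_n$ are predictable, with $V_n=\sum_{t\le n}x_tx_t^\top$ and $V_n(\hat\mu_n-\mu)=\sum_{t\le n}x_te_t$. In particular, $V_n$ is nondecreasing and $V_n\succeq\lambda I_K$, where $\lambda=1/\lambda_{\max}(\Sigma_K)$.

Theorem 1 of Abbasi-Yadkori et al. (2011) applies to predictable $x_t$ and conditionally $1$-sub-Gaussian $e_t$. It states that, with probability at least $1-\alpha$, for all $n$,

$$\Big\|\sum_{t\le n}x_te_t\Big\|^2_{(\lambda I_K+V_n)^{-1}}\le\log\det(I_K+V_n/\lambda)+2\log(1/\alpha),$$

where $\|u\|_V^2=u^\top Vu$. We have $V_n^{-1}\preceq2(\lambda I_K+V_n)^{-1}$, and Lemma S1 gives $\operatorname{tr}V_n\le Cn^{\beta+2}$. Hence, with $T_k=2^{2^k}$, there is a constant $C_1=C_1(f,K)$ for which

$$\mathcal E_k=\big\{\|\hat\mu_n-\mu\|^2_{V_n}\le C_12^k\text{ for all }K\le n\le T_{k+1}\big\}$$

has probability at least $1-T_{k+1}^{-3}$.

*The policy.* Play the arms in rotation until the first $T_k\ge K$. From then on, epoch $k$ consists of the rounds in $(T_k,T_{k+1}]$. In this epoch, an arm is *confirmed* at time $n$ if it is the unique best arm for every $\nu$ with $\|\nu-\hat\mu_n\|^2_{V_n}\le C_12^k$.

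Let $b$ be the arm played in round $T_k$. For $s=1,2,4,\ldots$, do the following until the epoch ends.

* If an arm is confirmed, play it for the rest of the epoch.
* Otherwise make a *pass*. For each $a\ne b$, spend $4T_k$ rounds playing $b$, except for $\min(s,T_k)$ consecutive pulls of $a$ immediately after the first $T_k$ of these rounds.

*Effect of a pass.* Suppose $2s\le\sqrt{T_k}$. For each $a\ne b$, a translate $w$ of the sequence in Lemma S2 satisfies $Z_n^\top w=1_{\{a\}}-1_{\{b\}}$. Since $Z_nV_n^{-1}Z_n^\top\preceq\Sigma_n$ for every realized design, after the pass we have

$$\|1_{\{a\}}-1_{\{b\}}\|^2_{V_n^{-1}}\le w^\top\Sigma_nw\le\sigma^2(s,T_k). \tag{S5}$$

On $\mathcal E_k$, only the best arm can be confirmed. By (S5) and Cauchy–Schwarz, it is confirmed once $4\{C_12^k\sigma^2(s,T_k)\}^{1/2}<\Delta_{\min}$. For all $k$ beyond a deterministic threshold, this happens at the latest when

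$$s=O(2^{k/(1+\beta)})\quad(\beta<1),\qquad s=O(1)\quad(\beta=1),\qquad s=1\quad(\beta>1).$$

For large $k$ these values satisfy $2s\le\sqrt{T_k}$, and the $O(k)$ passes fit inside the epoch. So on $\mathcal E_k$ the epoch ends with the best arm, whatever $b$ was.

*Regret.* For large $k$, on $\mathcal E_{k-1}\cap\mathcal E_k$ the arm $b$ is best, and epoch $k$ makes $O(s)$ suboptimal pulls, with $s$ as displayed. The complementary event contributes at most $2T_k^{-3}T_{k+1}=2/T_k$ pulls in expectation, which is summable. Summing over $k\le\log_2\log_2T$ proves (b) for $\beta\le1$.

For $\beta>1$, the bound (S5) persists because $V_n$ is nondecreasing. After a pass in epoch $k$, consider a later epoch $k'$ with $2^{k'}\le cT_k^{\beta-1}$. On $\mathcal E_{k'}$, the best arm is confirmed at its start. Now list the large epochs in which the confidence event holds and a pass is made. Consecutive members $k<k'$ of this list satisfy

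$$k'\ge(\beta-1)2^k-C\ge2^{k/2}.$$

Only $O(\log^*T)$ of them begin before time $T$. Each has a single pass, which on $\mathcal E_{k-1}\cap\mathcal E_k$ makes $K-1$ suboptimal pulls. This proves (b) for $\beta>1$. $\square$
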